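# Clustered Federated Learning with Data Drift: A Corrected Bound and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered federated learning trains one model for each group of similar clients and regroups the clients as their data drifts. Li et al. state a convergence theorem for their system Fielding in this setting. That theorem is false as printed, even for strongly convex objectives in one dimension with exact gradients. We correct it and prove the corrected statement by one induction against a fixed comparison point, with no tracking of minimizers. The result keeps the original rate, step-size range and noise term. It bounds every cluster separately, and it covers the reassignment step that the original proof omits. Counterexamples account for both changes to the bound and for two conditions on the objectives that the original proof uses without stating.

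## 1 Introduction

Federated learning (FL) fits models to data held by many clients. One model may serve dissimilar clients poorly, so clustered FL partitions them and trains a model for each part. When the data drifts, the partition has to follow. Fielding [1] moves clients to nearby clusters, reclusters when necessary, and starts each new cluster from the average of its members' models.

An analysis of this procedure faces two challenges. The first is that a cluster's optimum moves whenever its data or membership changes. The second is that its model mixes models trained for other objectives.

The main theorem of [1] concerns the excess loss $\mathcal E_t$ after drift event $t$, measured against the best model for each cluster and averaged over clients. With the parameters defined in Section 2, put

$$
q=(1-\eta\mu)^R,\qquad D=f_0(x_0)-\inf f_0,\qquad
S=\frac{L\eta}{2\mu}\cdot\frac{\sigma^2+8L\theta\Delta}{M/K}.
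$$

The theorem claims

$$
\mathcal E_t\le q^tD+S+\frac{L\eta}{2\mu}\,q\cdot3\theta(\Delta+\delta). \tag{1}
$$

**Inequality (1) is false, also in expectation, so we cannot prove it as printed.** In this work, we give a short proof of its correction

$$
\mathbb E\,\mathcal E_t\le q^{t+1}(D+\Gamma)+S+\frac{q}{1-q}\cdot3\theta(\Delta+\delta), \tag{2}
$$

where $\Gamma=\inf f_0-\operatorname{avg}_i\inf f_0^{(i)}$ is the heterogeneity measure of [7]. This is the bound that the recursion in [1] gives when it is initialized and summed correctly. We deduce it from a guarantee for individual clusters. Appendix A contains the whole proof and uses no lemma from [1].

## 2 Analysis of Fielding

### 2.1 Motivation and design choices

*Moving optima lengthen the proof.* The reclustering lemma of [1] splits the excess loss into two terms. One is bounded by summing over the old and new partitions. The other is bounded by a chain through four minimizers: those of the old cluster, the new cluster, and the client before and after the drift.

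*Reassignment changes the weights.* The summation assumes that each client keeps its previous model. In the algorithm, a client first takes the model of its closest cluster. The model of a small cluster can therefore gain many clients, and the summation no longer applies.

**Design choice: fix one comparison point for the whole run.** Take any point $z$. We show that, after $t$ training phases, a cluster with objective $F$ has expected loss at most

$$
q^tF(x_0)+(1-q^t)F(z)
$$

plus a constant. This benchmark is linear in $F$, so it passes through averaging. It changes by at most $\varepsilon$ when $F$ changes uniformly by at most $\varepsilon$, so it passes through drift and reassignment. We optimize over $z$ only at the end.

### 2.2 Algorithmic framework

We study the algorithm in Appendix A of [1], for which (1) is claimed. There are $N$ clients. At event $t=0,1,\dots$, client $i$ has an objective $f_t^{(i)}:\mathbb R^d\to\mathbb R$ and a representation $r_t^{(i)}$ in a metric space with distance $\rho$. Write

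$$
F_t^C=\operatorname*{avg}_{i\in C}f_t^{(i)},\qquad f_0=\operatorname*{avg}_i f_0^{(i)}.
$$

Event $t$ has three steps.

1. **Assign.** Each client $j$ takes the model $y_j=c_{t-1}^{B_j}$ of a cluster $B_j$ from event $t-1$. At $t=0$, it takes $y_j=x_0$.
2. **Cluster.** The clients are partitioned into at most $K$ clusters, by reclustering if necessary. Cluster $C$ starts from $\bar y_C=\operatorname{avg}_{j\in C}y_j$.
3. **Train.** Each cluster takes $R$ gradient steps with step size $\eta$. A step averages stochastic gradients from $M/K$ members, drawn uniformly and independently with replacement. The resulting model is $c_t^C$.

The quantity in (1) and (2) is

$$
\mathcal E_t=\sum_C\frac{|C|}{N}\Bigl(F_t^C(c_t^C)-\inf F_t^C\Bigr).
$$

We allow three rules for choosing $B_j$, and attach a constant $\kappa$ to each.

- **(a)** $B_j$ is the client's own previous cluster, as in the proof in [1]. Here $\kappa=1$.
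- **(b)** $B_j$ minimizes the mean distance $\operatorname{avg}_{i\in B}\rho(r_t^{(j)},r_{t-1}^{(i)})$. Here $\kappa=1$.
- **(c)** $B_j$ has the center nearest to $r_t^{(j)}$. The center of $B$ may be any point within $\Delta$ of every $r_{t-1}^{(i)}$, $i\in B$. Here $\kappa=2$.

### 2.3 Convergence

We treat the objectives, representations and clusters as given independently of the training randomness. Appendix B.1 lifts this restriction for rule (a).

**Assumption 1 (Objectives).** Every client objective is convex and $L$-smooth. Every client objective and cluster objective $f$ satisfies the Polyak–Łojasiewicz (PL) inequality $\|\nabla f(x)\|^2\ge2\mu(f(x)-\inf f)$, where $0<\mu\le L$.

**Assumption 2 (Gradients).** Stochastic gradients are unbiased, have variance at most $\sigma^2$, and use independent randomness on each call.

**Assumption 3 (Representations).** For all clients $i,j$, events $s,t$ and points $x$,

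$$
|f_s^{(i)}(x)-f_t^{(j)}(x)|\le\theta\rho(r_s^{(i)},r_t^{(j)}),\qquad
\rho(r_t^{(i)},r_{t+1}^{(i)})\le\delta.
$$

Each cluster used for training has diameter at most $\Delta$.

Assumption 1 holds, for example, when the clients are $L$-smooth and $\mu$-strongly convex. The statement in [1] lists only smoothness and client PL. Its proof also uses convexity, in Jensen's inequality, and cluster PL, in the gradient steps. Appendix B shows that neither can be omitted.

That proof also compares objectives across events and takes the computed clusters to have diameter at most $\Delta$, as Assumption 3 records. If the clustering routine guarantees only $2\Delta$, replace $\Delta$ by $2\Delta$ throughout.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $0<\eta\le1/L$. Put $J=\theta\bigl((2\kappa+1)\Delta+2\delta\bigr)$. For every event $t$, every cluster $C$ at that event and every $z\in\mathbb R^d$,*

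$$
\mathbb E F_t^C(c_t^C)-F_t^C(z)
\le q^{t+1}\bigl(F_t^C(x_0)-F_t^C(z)\bigr)+S+\frac{qJ}{1-q}. \tag{3}
$$

*Consequently,*

$$
\mathbb E\,\mathcal E_t\le q^{t+1}(D+\Gamma)+S+\frac{q}{1-q}\,\theta\bigl((2\kappa+1)\Delta+3\delta\bigr). \tag{4}
$$

For rules (a) and (b), inequality (4) is exactly (2). It then implies the printed bound (1), in expectation, whenever $q\Gamma\le(1-q)D$ and $L\eta(1-q)\ge2\mu$. For rule (c), the term $3\Delta$ becomes $5\Delta$.

## 3 Evaluation

We test (1) on the functions

$$
g_a(x)=\tfrac12x^2+a\sin x,\qquad |a|\le\tfrac12.
$$

Their second derivatives lie in $[\frac12,\frac32]$, so we take $\mu=\frac12$ and $L=\frac32$. The representation of $g_a$ is $a$, with $\theta=1$. Smoothness gives $g_a(x)-\inf g_a\ge g_a'(x)^2/3$.

Both examples use exact gradients, $x_0=0$, $R=1$ and $\Delta=0$. They satisfy all assumptions of [1] and of Theorem 1, under each assignment rule.

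### 3.1 The initial term

Take $N=K=M=2$ and $\eta=\frac12$. The clients have the fixed objectives $g_{1/2}$ and $g_{-1/2}$, so each forms its own cluster and $\delta=0$. Their average is $x^2/2$, so $D=0$. The right side of (1) is therefore zero.

Each client's derivative starts with absolute value $\frac12$. By the mean value theorem, a step multiplies it by $1-\eta g_a''(\xi)\ge\frac14$ for some $\xi$. Hence $\mathcal E_t>0$ for every $t$, and (1) fails at every event. The term $\Gamma$ accounts for cluster optima lying below the global optimum.

### 3.2 The drift term

Take $N=K=M=1$ and an integer $n\ge3$. At event $t\le n$, let the objective be $g_{t/(2n)}$, and set $\eta=1/(8n)$. Then $\delta=1/(2n)$ and $D=\Gamma=S=0$.

The model does not move at event $0$. Since $|g_a'(x)|\le1$ for $|x|\le\frac12$, the next $n$ steps leave it at a point with $|x|\le\frac18$. There $g_{1/2}'(x)\ge\frac12-\frac32\cdot\frac18=\frac5{16}$, so

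$$
\mathcal E_n\ge\frac{25}{768}>\frac1{32}.
$$

The right side of (1) is at most $9/(32n^2)\le1/32$, so (1) fails again. The right side of (2) is at most $3\delta/(\eta\mu)=24$ for every $n$. Thus the coefficient $q/(1-q)$ of $\theta\delta$ has the right order as $q\to1$.

## 4 Related works

**Clustered FL.** The closest work is Li et al. [1]. We take from it the model, the use of Jensen's inequality for merged models, and the variance bound $8L\theta\Delta$. Our induction replaces its reclustering lemma and the recursion built on that lemma. Earlier convergence analyses of clustered FL include [8, 9].

**Optimization under drift.** The descent calculation in Lemma 2 is standard under the PL inequality [2], and its bounded-variance form appears in [3, Appendix C]. Kim, Madden and Dall'Anese [4] bound the error for a single drifting PL objective by a geometric sum of the drifts. Cutler, Drusvyatskiy and Harchaoui [5] give related tracking bounds for convex problems. Fixed comparison points are customary in online learning, and our interpolating benchmark resembles Nesterov's estimate sequences [6].

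**Averaging without convexity.** Sums of PL functions are known not to be PL in general [3, 11], and squared residuals with curved zero sets are standard examples of nonconvex PL functions. Appendix B gives examples that also meet Assumption 3. Sampling one client to avoid Jensen's inequality is a known device, used for instance in [10].

## 5 Conclusion

A fixed comparison point reduces the analysis of drift, reassignment and reclustering to one chain of three inequalities. It proves the corrected Fielding bound, together with a guarantee for each cluster.

**Limitations.** Theorem 1 implies the false bound (1) only under additional conditions, such as those in Section 2.3. Like the analysis in [1], ours treats one local step per round. Our statements about [1] refer to its arXiv text, and we have not compared the proof in the proceedings version.

## A Proof of convergence

We begin with the standard estimate for one training phase.

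**Lemma 2.** *Let $C$ be a cluster at event $t$, and let $F=F_t^C$. For every $z$,*

$$
\mathbb EF(c_t^C)\le q\,\mathbb EF(\bar y_C)+(1-q)\bigl(F(z)+S\bigr).
$$

*Proof.* For $i\in C$, the function $h=f_t^{(i)}-F$ is $2L$-smooth and satisfies $|h|\le\theta\Delta$. Hence

$$
\frac{\|\nabla h(x)\|^2}{4L}\le h(x)-h\Bigl(x-\frac{\nabla h(x)}{2L}\Bigr)\le2\theta\Delta. \tag{5}
$$

The averaged stochastic gradient is therefore an unbiased estimate of $\nabla F$ with variance at most $v=(\sigma^2+8L\theta\Delta)/(M/K)$. Note that $L\eta^2v/2=\eta\mu S$. For a step from $x$ to $x^+$, smoothness, $\eta\le1/L$ and the PL inequality give, in turn,

$$
\begin{aligned}
\mathbb E[F(x^+)\mid x]
&\le F(x)-\eta\|\nabla F(x)\|^2+\tfrac{L\eta^2}{2}\bigl(\|\nabla F(x)\|^2+v\bigr)\\
&\le F(x)-\tfrac\eta2\|\nabla F(x)\|^2+\eta\mu S\\
&\le(1-\eta\mu)F(x)+\eta\mu\bigl(F(z)+S\bigr).
\end{aligned}
$$

Apply this $R$ times. ∎

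**Proof of Theorem 1.** Put $\gamma=\theta(\kappa\Delta+\delta)$, so that $J=\theta\Delta+2\gamma$. For $t\ge1$, the point $r_t^{(j)}$ is within $\Delta+\delta$ of the center of $j$'s previous cluster and of all its members' old representations. Under each assignment rule, its mean distance to the old representations in $B_j$ is therefore at most $\kappa\Delta+\delta$. By Assumption 3, for $j\in C$,

$$
\|F_t^C-f_t^{(j)}\|_\infty\le\theta\Delta,\qquad
\|f_t^{(j)}-F_{t-1}^{B_j}\|_\infty\le\gamma. \tag{6}
$$

Fix $z$, and define

$$
\ell_t(f)=q^tf(x_0)+(1-q^t)f(z),\qquad A=S+\frac{qJ}{1-q}.
$$

Inequality (3) says that $\mathbb EF_t^C(c_t^C)\le\ell_{t+1}(F_t^C)+A$. We prove it for all clusters by induction on $t$.

For $t\ge1$ and $j\in C$,

$$
\begin{aligned}
\mathbb EF_t^C(y_j)
&\le\mathbb EF_{t-1}^{B_j}(y_j)+\theta\Delta+\gamma &&\text{by (6)}\\
&\le\ell_t(F_{t-1}^{B_j})+A+\theta\Delta+\gamma &&\text{by induction}\\
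&\le\ell_t(f_t^{(j)})+A+J &&\text{by (6).}
\end{aligned}
$$

Average over $j\in C$. Since $F_t^C$ is convex and $\ell_t$ is linear,

$$
\mathbb EF_t^C(\bar y_C)\le\ell_t(F_t^C)+A+J. \tag{7}
$$

This also holds at $t=0$, where $\bar y_C=x_0$ and $\ell_0(f)=f(x_0)$. In both cases, Lemma 2 gives

$$
\mathbb EF_t^C(c_t^C)
\le q\bigl(\ell_t(F_t^C)+A+J\bigr)+(1-q)\bigl(F_t^C(z)+S\bigr)
=\ell_{t+1}(F_t^C)+A.
$$

This proves (3).

For (4), the bound $\|f_t^{(i)}-f_0^{(i)}\|_\infty\le t\theta\delta$ gives

$$
F_t^C(x_0)-F_t^C(z)\le\operatorname*{avg}_{i\in C}\bigl(f_0^{(i)}(x_0)-\inf f_0^{(i)}\bigr)+2t\theta\delta.
$$

Insert this in (3), take the supremum over $z$, and average the clusters with weights $|C|/N$. We obtain

$$
\mathbb E\,\mathcal E_t\le q^{t+1}(D+\Gamma)+A+2tq^{t+1}\theta\delta.
$$

With $u=t(1-q)$, we have $2t(1-q)q^t\le2ue^{-u}<1$. The last term is thus at most $q\theta\delta/(1-q)$, which proves (4). ∎

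## B Additional results

Nothing in this appendix is needed for Theorem 1.

### B.1 Weaker assumptions

**Without cluster PL.** Theorem 1 holds with $S+4L\theta\Delta/\mu$ in place of $S$. Client PL and (5) give

$$
\begin{aligned}
\|\nabla F(x)\|^2
&=\operatorname*{avg}_{i\in C}\|\nabla f_t^{(i)}(x)\|^2-\operatorname*{avg}_{i\in C}\|\nabla f_t^{(i)}(x)-\nabla F(x)\|^2\\
&\ge2\mu\bigl(F(x)-F(z)\bigr)-8L\theta\Delta.
\end{aligned}
$$

Use this in the last inequality of the proof of Lemma 2.

**Without convexity.** Start each cluster from the model of a uniformly random member instead of the average. Jensen's inequality in (7) is then replaced by an equality of expectations, and convexity is used nowhere else. Together with the previous paragraph, this variant needs only smoothness and client PL in Assumption 1.

**Adaptive drift and clusters.** Under rule (a), inequality (2) also holds when the data and clusters at each event $t\ge1$ depend on earlier training. On every sample path, convexity and (6) give

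$$
F_t^C(\bar y_C)\le\operatorname*{avg}_{j\in C}F_{t-1}^{B_j}(y_j)+\theta\Delta+\gamma,\qquad
\inf F_t^C\ge\operatorname*{avg}_{j\in C}\inf F_{t-1}^{B_j}-\gamma.
$$

Each old cluster $B$ equals $B_j$ for exactly $|B|$ clients, so the excess loss before training is at most $\mathcal E_{t-1}+J$. At event $0$ it is at most $D+\Gamma$. Lemma 2, conditioned on the past, gives $\mathbb E\,\mathcal E_t\le q^{t+1}(D+\Gamma)+A$ by induction.

### B.2 Cluster PL cannot be omitted

Take $N=2$, $K=1$, exact gradients and no drift. Let $f^{(1)}(x)=x^2/2$ and

$$
f^{(2)}(x)=
\begin{cases}
x^2/2,&x\le0,\\
0,&0\le x\le1,\\
(x-1)^2,&1\le x\le2,\\
x^2/2-1,&x\ge2.
\end{cases}
$$

Both functions are convex, $2$-smooth and PL with $\mu=1$. They differ by at most $1$, so we may take $\theta=\Delta=1$. Their average has minimum $0$ and equals $x^2/4$ on $[0,1]$.

Start at $x_0=1$ with $\eta=\frac12$. Each step multiplies the model by an independent factor in $[\frac12,1]$ with mean $\frac34$. Hence $\mathbb E\,\mathcal E_0\ge\frac14(9/16)^R$. The right sides of (1) and (4) at $t=0$ have the same noise term $O(1/M)$, and that of (4) is $O(2^{-R}+1/M)$ in total. Taking $R$ large and then $M$ large violates (4).

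### B.3 Convexity cannot be omitted

We steer two clusters toward different minimizers of one PL function and then force their models to be averaged.

**Objectives.** Choose smooth, compactly supported functions $\phi,w,\psi$ on $\mathbb R$ such that:

- $\phi$ is even, $|\phi|\le2$, $\phi(0)=0$, and $\phi(x)=x$ on $[\frac12,1]$;
- $w$ is odd, $|w|\le2$, and $w(x)=x$ on $[-1,1]$;
- $\psi=1$ on $[0,2]$, and $|\psi'|\le\frac14$.

For $|a|\le1$, set

$$
u_a(x,y)=y-2+\psi(y)\bigl((1-|a|)\phi(x)+aw(x)\bigr),\qquad H_a=\tfrac12u_a^2.
$$

Since $\partial_yu_a\ge\frac12$, each $H_a$ has minimum $0$ and is PL with $\mu=\frac14$. Outside a fixed compact set, all of them equal $(y-2)^2/2$. They therefore share a smoothness constant $L\ge4$, and $\|H_a-H_b\|_\infty\le\theta|a-b|$ for some $\theta$.

Use exact gradients, $\eta=1/L$ and $x_0=(0,0)$. Fix $R$ with $(1-2\eta)^R\le\frac12$.

**Clients.** Take $K=M=2$, an integer $n\ge1$, and four clients indexed by $(\alpha,\beta)\in\{\pm1\}^2$. At event $t\le n$, client $(\alpha,\beta)$ has objective $H_{\alpha(1-t/n)}$. Its representation is

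$$
\bigl(\alpha(n+1-t)/n,\ 0\bigr)\ \text{ for }t<n,\qquad
\bigl(\alpha/n,\ 2\beta/n\bigr)\ \text{ for }t=n.
$$

In the $\ell_1$ metric, Assumption 3 holds with $\Delta=2/n$ and $\delta=3/n$. The diameter bound forces grouping by $\alpha$ before event $n$, and by $\beta$ at event $n$. Members of a cluster always share one objective, so cluster PL holds.

Before event $n$, take each center to be its members' common representation. All three rules then give each client the model of its own previous cluster.

**Trajectory.** At event $0$, the two models have the form $(\pm s,s)$, and each step replaces $s$ by $s+2\eta(1-s)$. Thus $s\in[\frac12,1]$ after that event. For every $a\in[0,1]$, we have $u_a=x+y-2$ on $[\frac12,1]\times[0,2]$, and $u_{-a}(-x,y)=u_a(x,y)$. The same recursion therefore continues through event $n-1$.

At event $n$, both new clusters start from $(0,s)$ with objective $H_0$. Since $\phi(0)=\phi'(0)=0$, a step keeps $x=0$ and multiplies $y-2$ by $1-\eta$. Hence

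$$
\mathcal E_n\ge\tfrac12(1-\eta)^{2R}\qquad\text{for every }n.
$$

The right sides of (1) and (4) at $t=n$ tend to $0$ as $n\to\infty$, so both bounds fail without convexity.
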